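# Scattering resonances and the number of Majorana poles in a chaotic superconductor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle–hole symmetry allows a scattering pole of a superconductor to sit exactly at zero energy, where it imitates a Majorana bound state. We determine the complete statistics of the low-energy poles of a chaotic superconducting grain without time-reversal symmetry. The grain is described by the Gaussian ensemble of class D or C in the limit of many levels, and it is coupled to $M$ channels with arbitrary transparencies $0<T_c<1$. All correlation functions follow from one explicit Pfaffian series. In class D we prove that the number of pairs of zero-energy poles is a sum of independent Bernoulli variables. Their parameters are the eigenvalues of a single totally positive kernel: the odd-numbered ones for a trivial grain and the even-numbered ones for a topological grain. For identical channels the mean number of zero-energy poles is found in closed form, and it grows as $\sqrt{M/8\pi}\,|\ln(1-T)|$ when $M\to\infty$. This disproves the law conjectured by Mi, Pikulin, Marciani and Beenakker, which is smaller by the factor $\sqrt T$.

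## I. Introduction

When a chaotic sample is opened to a lead, its levels turn into poles $E_j-i\Gamma_j$ of the scattering matrix. For a normal metal the statistics of these poles has a long history, reviewed in Ref. [1]. The mean density was obtained in the unitary class in Ref. [2] and in the orthogonal class in Ref. [3]. Fyodorov and Khoruzhenko [4] found all correlation functions in the unitary class. Recently, Kurilov and Ostrovsky [5] gave a sigma-model formula for the mean density that covers the three Wigner–Dyson classes and any barrier, and they proposed superconducting samples as a next step. Their derivation neglects the energy dependence of the density. This is not possible within a few level spacings of the Fermi level of a superconductor [6].

A new phenomenon appears in exactly this region. The poles of a superconductor are symmetric about the imaginary energy axis, so a simple pole on the axis cannot leave it [7]. The parity of the number $N$ of such zero-energy, or Majorana, poles is the topological index. Even a trivial sample can have them, and they produce conductance peaks that stay at zero bias as a parameter is varied [8]. It is therefore important to know how many there are.

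For ideal contacts the poles are eigenvalues of truncated orthogonal or symplectic matrices, which are well understood [9, 10]. Joint densities are also known for one channel [11]. For a tunnel barrier with $M\gg1$ channels of transparency $T$, Mi, Pikulin, Marciani and Beenakker [8, Eqs. (20) and (21)] conjectured, with support from simulations, that

$$
\langle N\rangle\simeq-\sqrt{MT/8\pi}\,\ln(1-T).\tag{1}
$$

In this paper we solve the problem for an ergodic grain of class D or C behind any barrier with $0<T_c<1$. The number of levels tends to infinity at fixed $M$. Theorem 1 gives the law of the whole pole configuration. Theorem 2 gives the distribution of $N$ in class D. For identical channels and topological index $\nu\in\{0,1\}$, its mean is

$$
\langle N\rangle=\nu+c_M\left[\ell+(-1)^\nu\int_0^\ell\frac{dt}{\cosh^M(t/2)}\right],\qquad
\ell=-\ln(1-T),\quad c_M=\frac1{2\,\mathrm B(M/2,1/2)},\tag{2}
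$$

where $\mathrm B$ is the beta function. The logarithm is the one that appears in the Moldauer–Simonius relation for the mean width [5]. Since $c_M\sim\sqrt{M/8\pi}$, Eq. (1) fails for every $0<T<1$.

Our method is to replace the barrier by a fluctuating one that is exactly solvable and whose fluctuations vanish in the limit. The solvable model is a product ensemble of the kind for which Ipsen and Kieburg [12] found a Pfaffian structure; see also Ref. [13]. We rederive that structure because we need the two topological sectors separately. A Bernoulli decomposition of the number of real eigenvalues is known for the elliptic real Ginibre ensemble [14], where it comes from a symmetric matrix. A general barrier gives a nonsymmetric kernel, and we use total positivity instead.

The paper is organized as follows. Section II defines the model and the fluctuating barrier. Section III derives the Pfaffian series. Section IV gives the mean density of poles, and Sec. V treats the number of zero-energy poles. Section VI summarizes the results. Three appendices contain the limit theorems and the proof of total positivity.

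## II. General formalism

### A. Statement of the problem

We write the Hamiltonian of the closed grain as $H=-i\Delta X/\pi$, where $\Delta$ is the mean level spacing and $X$ is an anti-Hermitian $n\times n$ matrix. In class D the matrix $X$ is real, and $n=2m+\nu$ with $\nu\in\{0,1\}$. In class C it consists of $2\times2$ quaternion blocks, so $n=2m$ and $\nu=0$. Its spectrum consists of $\nu$ zeros and of pairs $\pm i\varepsilon_j$ with $0\le\varepsilon_1\le\dots\le\varepsilon_m$.

The Gaussian ensemble has the density $\propto\exp(\operatorname{tr}X^2/4n)$. We use only two of its properties.

**(H1)** The law of $X$ is invariant under conjugation by $\mathrm O(n)$ in class D and by $\mathrm{USp}(n)$ in class C.

**(H2)** The mean number of levels $\varepsilon_j\le R$ is at most $C(1+R)$, uniformly in $n$. As $n\to\infty$, the levels converge in law to the determinantal process on $[0,\infty)$ with the kernel

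$$
\frac{\sin(\varepsilon-\varepsilon')}{\pi(\varepsilon-\varepsilon')}\pm\frac{\sin(\varepsilon+\varepsilon')}{\pi(\varepsilon+\varepsilon')}.
$$

The sign is $+$ in class D with $\nu=0$, and $-$ otherwise.

These properties also hold if $U=e^{-2X/n}$ is Haar distributed on $\mathrm{SO}(n)$ or $\mathrm{USp}(n)$, with $\varepsilon_j\le\pi n/2$. In both the Gaussian and the Haar case, (H2) is the classical consequence of the fact that the levels are determinantal with the even or odd part of a Hermite or Dirichlet kernel [15].

The lead has $M$ channels with transparencies $T_c$. In class D these are Majorana channels. In class C they come in particle–hole pairs with equal $T_c$. The resonances are the eigenvalues $s_j=\pi(\Gamma_j+iE_j)/\Delta$ of

$$
X+n\operatorname{diag}(\gamma_1,\dots,\gamma_M,0,\dots,0),\qquad
\gamma_c=g_c-\sqrt{g_c^2-1},\quad g_c=\frac2{T_c}-1.\tag{3}
$$

This is the model of Ref. [8]. We write $s=y/2+i\varepsilon$, so that $y=2\pi\Gamma/\Delta$ is the width variable of Ref. [5]. Zero-energy poles are the *real* $s_j$. Angular brackets denote averages.

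### B. Universal limit

Take the limiting levels of (H2). Independently, take standard complex Gaussian vectors $\psi_j\in\mathbb C^M$ and a standard real Gaussian vector $\psi_0$, all independent. Let $\tilde\psi_j$ be the particle–hole partner of $\psi_j$. It is $\bar\psi_j$ in class D, and it is $i\sigma_y\bar\psi_j$ on each pair of channels in class C. With $\gamma=\operatorname{diag}(\gamma_c)$, define

$$
K(s)=\nu\frac{\psi_0\psi_0^\dagger}{s}+\sum_{j\ge1}\left[\frac{\psi_j\psi_j^\dagger}{s-i\varepsilon_j}+\frac{\tilde\psi_j\tilde\psi_j^\dagger}{s+i\varepsilon_j}\right],\qquad
\Xi(s)=s^\nu\prod_{j\ge1}\Bigl(1+\frac{s^2}{\varepsilon_j^2}\Bigr)\det[1-\gamma K(s)].\tag{4}
$$

We call the zero set of the entire function $\Xi$ the *resonance process*.

**Proposition 1.** *Let $n\to\infty$ at fixed $M$ and $\nu$. Each of the following point sets converges in law, on bounded regions, to the resonance process:*

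1. *the eigenvalues of the matrix (3), under (H1) and (H2);*
2. *the points $s=n(1-\zeta)/2$, where $\zeta$ runs over the eigenvalues of $U\operatorname{diag}(r_1,\dots,r_M,1,\dots,1)$, with $U$ Haar distributed and $r_c=\sqrt{1-T_c}$.*

*This remains true if the transparencies at finite $n$ are random, are independent of the grain, and converge in probability to $T_c$.*

The proof is in Appendix A. From now on $0<T_c<1$, that is, $g_c>1$.

### C. Fluctuating barrier

Put $a_c=n(g_c-1)/2$. In class D, choose for each channel a vector $v_c$ in the unit ball of $\mathbb R^n$, with density $\propto(1-|v|^2)^{a_c/2-1}$. In class C, choose for each pair of channels a vector $v_c$ in the unit ball of $\mathbb H^m$, with density $\propto(1-|v|^2)^{a_c-1}$. These vectors and the Haar matrix $U$ are independent. Define

$$
Y=U\prod_c(1-v_cv_c^\dagger)^{1/2}.\tag{5}
$$

The variable $1-|v_c|^2$ is beta distributed and concentrates at $a_c/(a_c+n)=1-T_c$. The vectors $v_c$ are isotropic and independent, so their scalar products tend to zero. Hence $M$ singular values of the product tend to $r_1,\dots,r_M$, and the others equal $1$. The singular vectors can be absorbed into $U$.

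By Proposition 1, the rescaled eigenvalues of $Y$ converge to the resonance process. It is therefore enough to solve the ensemble (5).

## III. Pfaffian representation

### A. Averages of characters

In this subsection and the next, the numbers $a_c>0$ are held fixed when the matrix size is changed. For a partition $\alpha=(\alpha_1,\dots,\alpha_n)$ put $l_i=\alpha_i+n-i$. The Schur polynomial of the eigenvalues of $Y$ is

$$
\chi_\alpha(Y)=\frac{\det[\zeta_i^{l_j}]}{\prod_{i<j}(\zeta_i-\zeta_j)}.
$$

Its average has a Pfaffian form, as it does for the Ginibre ensembles [16].

We use standard facts on zonal polynomials [17, Ch. VII]. For a positive real or quaternion matrix $Q$, let $\Delta_i$ be its leading principal minors (Moore determinants in the quaternion case). Let $\Omega_\mu(Q)$ be the average of $\prod_i(\Delta_i/\Delta_{i-1})^{\mu_i}$ over all conjugates of $Q$ by the compact group. Then:

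- The average of $\chi_\alpha(UG)$ over $U\in\mathrm O(n)$ is $\Omega_{\alpha/2}(GG^\dagger)$ if all $\alpha_i$ are even, and zero otherwise.
- The average over $U\in\mathrm{USp}(n)$ is $\Omega_\mu(GG^\dagger)$ if $\alpha=(\mu_1,\mu_1,\mu_2,\mu_2,\dots)$, and zero otherwise.
- The average of $\Omega_\mu(GUQU^\dagger G^\dagger)$ over $U$ is $\Omega_\mu(GG^\dagger)\Omega_\mu(Q)$.

To pass to $\mathrm{SO}(n)$, insert the factor $1+\det U$ and use $\det U\,\chi_\alpha(UG)=\chi_{\alpha+(1^n)}(UG)/\det G$. For $\det G>0$, the first formula then holds whenever all $\alpha_i$ have the same parity.

For $Q=1-v_cv_c^\dagger$, the ratios $\Delta_i/\Delta_{i-1}$ are independent beta variables. Their parameters are $((a_c+n-i)/2,\,1/2)$ in class D and $(a_c+n-2i,\,2)$ in class C. Consequently every nonzero average equals

$$
\langle\chi_\alpha(Y)\rangle=\prod_{i=1}^n\frac{\tau_{l_i}}{\tau_{n-i}},\qquad
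\tau_l=\prod_{c=1}^M\begin{cases}\mathrm B\bigl(\frac{a_c+l}2,\frac12\bigr)\big/\mathrm B\bigl(\frac{a_c}2,\frac12\bigr),&\text{D},\\[2pt](1+l/a_c)^{-1/2},&\text{C}.\end{cases}\tag{6}
$$

Define $A_{jk}=\tau_j\tau_k\sigma_{j-k}$. Here $\sigma_d=\operatorname{sgn}d$ for odd $d$ in class D, $\sigma_{\pm1}=\pm1$ in class C, and $\sigma_d=0$ in all other cases. Then, for all $\alpha$,

$$
\langle\chi_\alpha(Y)\rangle=\operatorname{Pf}[A_{l_il_j}]/\mathcal N_n.\tag{7}
$$

For odd $n$ the matrix is bordered by a first row $(0,\tau_{l_1},\dots,\tau_{l_n})$. The constant $\mathcal N_n$ is the Pfaffian at $\alpha=0$.

To check Eq. (7), remove the factors $\tau$. In class D, two consecutive $l_i$ of equal parity give two equal rows, and if the parities alternate the matrix does not depend on $\alpha$. In class C the matrix is tridiagonal, with Pfaffian $\prod_i\sigma_{l_{2i-1}-l_{2i}}$. These are exactly the selection rules above.

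For even $n$ we have $\mathcal N_n\ne0$, because the matrix is inverted explicitly below. For odd $n\ge3$, the matrix $[\sigma_{j-k}]_{0\le j,k<n}$ therefore has rank $n-1$. Its null vector $(1,0,\dots,0,1)$ is not orthogonal to the border $(1,\dots,1)$, so again $\mathcal N_n\ne0$.

### B. Expansion in pairs of poles

By a *pair* we mean the roots $q=\{s,s'\}$ of a real quadratic polynomial. Given a measure $\omega$ on pairs and an antisymmetric analytic kernel $\mathcal D$, consider the series

$$
\mathcal F[\varphi]=\sum_{k\ge0}\frac1{k!}\int\Pi_k\prod_{a=1}^k\frac{\varphi(s_a)\varphi(s_a')-1}{s_a-s_a'}\,\omega(dq_a).\tag{8}
$$

For $\nu=0$ we put $\Pi_k=\operatorname{Pf}[\mathcal D(s,\tilde s)]$, where $s$ and $\tilde s$ run over the list $(s_1,s_1',\dots,s_k,s_k')$. For $\nu=1$ we also need a density $w$ and a function $d$. We place a point $s_0$ at the head of the list and put

$$
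\Pi_k=\int ds_0\,w(s_0)\varphi(s_0)\operatorname{Pf}\begin{pmatrix}0&d(\tilde s)\\-d(s)&\mathcal D(s,\tilde s)\end{pmatrix}.\tag{9}
$$

Let $\omega_n$ be $\tau_1$ times the law of the eigenvalues of the ensemble (5) of size $2$, with the same $a_c$. In class D, let $w_n$ be the density of the ensemble of size $1$. By Eq. (7),

$$
\int\frac{\zeta^j\zeta'^k-\zeta^k\zeta'^j}{\zeta-\zeta'}\,\omega_n(dq)=A_{jk},\qquad\int\zeta^lw_n(\zeta)\,d\zeta=\tau_l.\tag{10}
$$

Put $n'=n+\nu$, restrict $A$ to the indices $0,\dots,n'-1$, and define $\mathcal D^{(n)}(\zeta,\zeta')=\sum_{j,k}(A^{-1})_{kj}\zeta^j\zeta'^k$. Direct multiplication verifies the following inverses; in class D one uses $\sigma_{d+1}-\sigma_{d-1}=2\delta_{d0}$:

$$
\mathcal D^{(n)}=\begin{cases}\displaystyle\frac{\zeta-\zeta'}2\sum_{l=0}^{n'-2}\frac{(\zeta\zeta')^l}{\tau_l\tau_{l+1}}+\frac{\zeta^{n'-1}-\zeta'^{\,n'-1}}{2\tau_{n'-1}},&\text{D},\\[12pt]\displaystyle\sum_{\substack{0\le k<j<n\\ j\text{ odd},\ k\text{ even}}}\frac{\zeta^j\zeta'^k-\zeta^k\zeta'^j}{\tau_j\tau_k},&\text{C}.\end{cases}\tag{11}
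$$

**Lemma 1.** *For bounded measurable $\varphi$, the eigenvalues of $Y$ satisfy $\langle\prod_j\varphi(\zeta_j)\rangle=\mathcal F[\varphi]$, with the data $\omega_n$, $\mathcal D^{(n)}$, $w_n$ and $d_n(\zeta)=(1+\zeta^{n-1}/\tau_{n-1})/2$.*

*Proof.* Consider the signed measure

$$
\frac1{m!\,\mathcal N_n}\,\frac{\det[\zeta_i^{n-j}]}{\prod_{a=1}^m(\zeta_a-\zeta_a')}\,[w_n(\zeta_0)d\zeta_0]^\nu\prod_{a=1}^m\omega_n(dq_a),\tag{12}
$$

where the determinant involves all $n$ points. Multiplication by $\chi_\alpha$ replaces the determinant by $\det[\zeta_i^{l_j}]$. Expand it in $2\times2$ minors and use Eq. (10). The integral is the right side of Eq. (7); this is de Bruijn's argument [18].

The $\chi_\alpha$ span all polynomials in the coefficients of the characteristic polynomial, and these coefficients are real and bounded. By the Weierstrass theorem, the measure (12), viewed as a measure on unordered configurations, is the law of the eigenvalues.

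Now write $\varphi(\zeta_a)\varphi(\zeta_a')=1+[\varphi(\zeta_a)\varphi(\zeta_a')-1]$ for each pair and expand. Consider a term with $k$ brackets, first for even $n$. Let $V$ be the matrix whose $2k$ rows $V_i$ are the rows of the determinant that belong to these pairs. Integration over the other pairs gives the top coefficient of $V_1\wedge\dots\wedge V_{2k}\wedge A^{\wedge(m-k)}$, with $A$ viewed as a two-form. This coefficient equals

$$
(m-k)!\,\mathcal N_n\operatorname{Pf}(VA^{-T}V^T),
$$

as one checks in a symplectic basis for $A$. This gives Eq. (8).

For odd $n$, the determinant in Eq. (12) is the coefficient of $\zeta_*^n$ in the Vandermonde determinant with an extra first point $\zeta_*$. Apply the even case in size $n+1$ and extract this coefficient. By Eq. (11), the result is Eq. (9) with a border proportional to $d_n$. The constant is fixed by taking $\varphi=1$, since $\int w_nd_n=1$. ∎

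### C. Scaling limit

The barrier enters the limit through the functions

$$
P(\lambda)=\prod_{c=1}^M\Bigl(1+\frac\lambda{g_c}\Bigr),\qquad e_\lambda(s)=\sqrt{P(\lambda)}\,e^{-\lambda s},\qquad-1\le\lambda\le1.\tag{13}
$$

Let $w$ be the density of $\sum_c\xi_c^2/2g_c$, where the $\xi_c$ are independent standard normal variables. Then $\int_0^\infty w\,e_\lambda\,dx=1$.

The limiting pair measure $\omega$ describes two levels $\pm h$ with Porter–Thomas couplings.

- In class D, the pair consists of the eigenvalues of $\begin{pmatrix}0&h\\-h&0\end{pmatrix}+\hat\Gamma$, where $\hat\Gamma=\sum_c\mathbf u_c\mathbf u_c^T$. The variable $h>0$ has Lebesgue measure. The vectors $\mathbf u_c\in\mathbb R^2$ are independent, with densities $(g_c/\pi)e^{-g_c|\mathbf u|^2}$.
- In class C, the pair is $y/2\pm ih$, with the measure $(w*w)(y)\,dy\;h^2dh$ on $y,h>0$.

Write $(f\wedge f')(s,s')=f(s)f'(s')-f'(s)f(s')$ for two functions $f,f'$. The limiting kernels are

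$$
\mathcal D_\nu=\frac1{2\pi}\left[\int_{-1}^1e_\lambda\wedge\partial_\lambda e_\lambda\,d\lambda+(-1)^\nu e_{-1}\wedge e_1\right]\qquad\text{(class D)},\tag{14}
$$

$$
\mathcal D_{\rm C}=\frac1{2\pi}\iint_{-1<\lambda<\mu<1}e_\lambda\wedge e_\mu\,d\lambda\,d\mu\qquad\text{(class C)}.\tag{15}
$$

**Theorem 1.** *Let $0<T_c<1$ for all $c$. Let $\varphi:\mathbb C\to[0,1]$ be a Borel function equal to $1$ outside a strip $|\operatorname{Im}s|\le R$. The resonance process of class D or C satisfies*

$$
\Bigl\langle\prod_j\varphi(s_j)\Bigr\rangle=\mathcal F[\varphi],
$$

*where $\mathcal F$ is the series (8) with the above $\omega$ and $w$, the kernel (14) or (15), and $d=(e_{-1}+e_1)/2$. The series converges absolutely for every bounded complex $\varphi$ equal to $1$ outside such a strip.*

*Proof.* Put $\zeta=1-2s/n$ and $l=n(1+\lambda)/2$ in Lemma 1. Then

$$
\frac{\zeta^l}{\tau_l}-\frac{e_\lambda(s)}{e_{-1}(s)}\to0,
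$$

uniformly in $0\le l\le n$ and locally uniformly in $s$. Let $b_n=2/\pi n$ in class D and $b_n=16/\pi n^3$ in class C. The sums (11) are Riemann sums, and

$$
-\frac{nb_n}2\,\mathcal D^{(n)}(\zeta,\zeta')\to\frac{\mathcal D(s,s')}{e_{-1}(s)e_{-1}(s')},\qquad d_n(\zeta)\to\frac{d(s)}{e_{-1}(s)},\tag{16}
$$

with $\mathcal D=\mathcal D_0$ or $\mathcal D_{\rm C}$. Appendix B shows that

$$
b_n^{-1}\omega_n\to e_{-1}(s)e_{-1}(s')\,\omega,\qquad w_n(\zeta)\,|d\zeta|\to e_{-1}(s)w(s)\,ds.\tag{17}
$$

It also justifies the passage to the limit in the series and the stated class of $\varphi$. The factors $e_{-1}$ come out of the Pfaffians and cancel. The powers of $n$ cancel because $\zeta-\zeta'=-2(s-s')/n$.

Finally, $\mathcal D_1=\mathcal D_0-d\wedge(e_1-e_{-1})/\pi$. A term of the form $d\wedge f$ does not change the bordered Pfaffian (9), so for $\nu=1$ we may replace $\mathcal D_0$ by $\mathcal D_1$. ∎

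The correlation functions are the Taylor coefficients of $\mathcal F$ at $\varphi=1$. We will use the identities

$$
\int w\,d\,dx=1,\qquad\int w(x)\mathcal D_1(x,s)\,dx=0,\tag{18}
$$

which follow from $\int we_\lambda\,dx=1$. When the factor $\varphi(s_0)$ is replaced by $1$, they reduce Eq. (9) to $\operatorname{Pf}[\mathcal D_1]$.

## IV. Density of scattering poles

The mean density is the first-order term of $\mathcal F$. Each pair contributes its two poles with the weight $\omega(dq)\,\mathcal D(s,s')/(s-s')$. For $\nu=1$ there is an additional term $w\,d$ on the real axis.

### A. Class C

There are no zero-energy poles. The density with respect to $dy\,d\varepsilon$ is

$$
\rho(y,\varepsilon)=\frac{\varepsilon\,(w*w)(y)}{4\pi}\iint_{[-1,1]^2}\sqrt{P(\lambda)P(\mu)}\,e^{-(\lambda+\mu)y/2}\sin(|\lambda-\mu|\varepsilon)\,d\lambda\,d\mu.\tag{19}
$$

### B. Class D

Let $y/2\pm\delta$ be the eigenvalues of $\hat\Gamma$. The pair is then $y/2\pm\sqrt{\delta^2-h^2}$. The region $h>\delta$ gives the density at nonzero energy,

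$$
\rho(y,\varepsilon)=\frac{(w*w)(y)}{2\pi}\Bigl\langle\frac{|\varepsilon|}{\sqrt{\varepsilon^2+\delta^2}}\Bigr\rangle_y\left[\int_{-1}^1P(\lambda)e^{-\lambda y}d\lambda+(-1)^\nu\sqrt{P(1)P(-1)}\,\frac{\sin2\varepsilon}\varepsilon\right].\tag{20}
$$

The average is conditional on $\operatorname{tr}\hat\Gamma=y$.

For $h<\delta$, put $h=\delta\sin\vartheta$ with $0<\vartheta<\pi/2$. The poles are $x,x'=y/2\pm\delta\cos\vartheta$, and $dh=\frac12(x-x')\,d\vartheta$. By rotation invariance, for uniform $\vartheta$ these two numbers are distributed as the ordered diagonal entries of $\hat\Gamma$. Those entries are independent with density $w$. Hence, on real pairs,

$$
\omega(dq)=\frac\pi2(x-x')\,w(x)w(x')\,dx\,dx',\qquad x>x'.\tag{21}
$$

The density of the widths $x=\pi\Gamma/\Delta$ of the zero-energy poles is therefore

$$
\rho_0(x)=w(x)\left[\nu\,d(x)+\frac\pi2\int_0^\infty\operatorname{sgn}(x-x')\,\mathcal D_\nu(x,x')\,w(x')\,dx'\right].\tag{22}
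$$

Two limits provide checks. As $\varepsilon\to\infty$, both Eq. (19) and Eq. (20) give

$$
\pi\rho\to\frac12(w*w)(y)\int_{-1}^1P(\lambda)e^{-\lambda y}d\lambda,
$$

which is the width distribution of the unitary class [2, 5]. As all $T_c\to0$, their integrals over $y$ tend to the level densities $(1\pm\sin2\varepsilon/2\varepsilon)/\pi$ of the closed grain.

## V. Number of zero-energy poles

Throughout this section the class is D, and $N$ is the number of real points of the resonance process.

### A. Generating function and average

Take $\varphi=u\in[0,1]$ on the real axis and $\varphi=1$ elsewhere. Theorem 1 and Eq. (18) give

$$
\langle u^N\rangle=u^\nu Z_\nu(u^2-1),\qquad
Z_\nu(z)=\sum_{k\ge0}\frac{z^k}{k!}\int_{\text{real pairs}}\operatorname{Pf}[\mathcal D_\nu]\prod_{a=1}^k\frac{\omega(dq_a)}{s_a-s_a'}.\tag{23}
$$

The function $Z_\nu$ is entire. Hence $N$ is finite, $(N-\nu)/2$ is a nonnegative integer, and $Z_\nu(z)=\langle(1+z)^{(N-\nu)/2}\rangle$ for all $z$.

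Introduce the skew form

$$
\{f,f'\}=\frac\pi2\iint\operatorname{sgn}(x-x')f(x)f'(x')\,w(x)w(x')\,dx\,dx'.
$$

By Eq. (21) and expansion in $2\times2$ minors, any $2k$ functions $f_i$ of the kind used below satisfy

$$
\frac1{k!}\int_{\text{real pairs}}\det[f_i(s)]\prod_{a=1}^k\frac{\omega(dq_a)}{s_a-s_a'}=\operatorname{Pf}[\{f_i,f_j\}].\tag{24}
$$

The function $we_\lambda$ is the probability density of

$$
x_\lambda=\sum_{c=1}^M\frac{\xi_c^2}{2(g_c+\lambda)}.\tag{25}
$$

A prime will denote an independent copy. Then $\{e_\lambda,e_\mu\}=\pi[\operatorname{Prob}(x_\lambda>x_\mu')-\frac12]$. The term $k=1$ of Eq. (23) gives, for any barrier,

$$
\langle N\rangle=\frac14\int_{-1}^1\langle|x_\lambda-x_\lambda'|\rangle\,d\lambda+\frac12-(-1)^\nu\operatorname{Prob}(x_1>x_{-1}').\tag{26}
$$

### B. Identical channels

Let all $g_c=g$. Then $x_\lambda=\xi/(g+\lambda)$, where $\xi$ is gamma distributed with shape $M/2$. The density of $\ln(\xi/\xi')$ is

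$$
\kappa(t)=\frac{c_M}{\cosh^M(t/2)}.
$$

We label the functions $e_\lambda$ by $t=\ln[(g+\lambda)/\sqrt{g^2-1}]$, which ranges over $[-\ell/2,\ell/2]$. Then $\{e_t,e_{t'}\}=\pi I(t'-t)$, with the odd function $I(t)=\int_0^t\kappa$.

As in the classical treatment of the sine kernel [15], we separate even and odd parts, $e_t^\pm=(e_t\pm e_{-t})/2$. They satisfy

$$
\{e_t^+,e_{t'}^+\}=\{e_t^-,e_{t'}^-\}=0,\qquad\{e_t^+,e_{t'}^-\}=\frac\pi2[I(t'-t)+I(t'+t)].
$$

An integration by parts absorbs the boundary term of Eq. (14):

$$
\mathcal D_0=\frac2\pi\int_0^{\ell/2}e_t^+\wedge\partial_te_t^-\,dt,\qquad
\mathcal D_1=\frac2\pi\int_0^{\ell/2}e_t^-\wedge\partial_te_t^+\,dt.
$$

For a kernel of the form $\int f_t\wedge f_t'\,dt$, the Pfaffian of order $2k$ is [18]

$$
\frac1{k!}\int\det[f_{t_1},f'_{t_1},\dots,f_{t_k},f'_{t_k}]\,dt_1\cdots dt_k.
$$

Apply Eq. (24). Functions of the same parity are skew-orthogonal, so the Pfaffian on its right side reduces to $\det[\{f_{t_i},f'_{t_j}\}]$. Thus Eq. (23) is a Fredholm series:

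$$
Z_\nu(z)=\det(1+z\mathcal K_\nu)_{L^2(0,\ell/2)},\qquad\mathcal K_\nu(t,t')=\kappa(t-t')+(-1)^\nu\kappa(t+t').\tag{27}
$$

The operators $\mathcal K_0$ and $\mathcal K_1$ are the even and odd parts of convolution with $\kappa$ on $[-\ell/2,\ell/2]$. The relation $\langle N\rangle=\nu+2\operatorname{tr}\mathcal K_\nu$ is Eq. (2).

### C. Arbitrary barrier

For unequal channels the reflection symmetry is lost. The decomposition into two sectors nevertheless survives. Define the kernel

$$
\mathcal K(\lambda,\mu)=\frac\partial{\partial\mu}\operatorname{Prob}(x_\lambda>x_\mu'),\qquad-1\le\lambda,\mu\le1.\tag{28}
$$

It is smooth, so it defines a trace-class operator on $L^2(-1,1)$.

**Theorem 2.** *In class D, for any $M$ and any $0<T_c<1$, the nonzero eigenvalues of $\mathcal K$ are simple and form a sequence $1\ge p_1>p_2>\dots>0$. Let $\eta_j\in\{0,1\}$ be independent, with $\operatorname{Prob}(\eta_j=1)=p_j$. The number of zero-energy poles of the resonance process has the law of*

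$$
N=\begin{cases}2(\eta_1+\eta_3+\eta_5+\cdots),&\nu=0,\\1+2(\eta_2+\eta_4+\eta_6+\cdots),&\nu=1.\end{cases}\tag{29}
$$

*Proof.* **Step 1: the two sectors multiply to a determinant.** We show that

$$
Z_0(z)Z_1(z)=\det(1+z\mathcal K).\tag{30}
$$

Take a uniform grid $-1=\lambda_0<\dots<\lambda_J=1$ with $J$ odd. Let $\mathbf f_0,\dots,\mathbf f_J$ be the standard basis of $\mathbb R^{J+1}$. Define the antisymmetric matrices

$$
\mathsf G_{jk}=\frac1\pi\{e_{\lambda_j},e_{\lambda_k}\},\qquad
\mathsf B_\nu=\frac12\sum_{j=1}^J(\mathbf f_{j-1}\mathbf f_j^T-\mathbf f_j\mathbf f_{j-1}^T)+\frac{(-1)^\nu}2(\mathbf f_0\mathbf f_J^T-\mathbf f_J\mathbf f_0^T).
$$

The kernel $\pi^{-1}\sum_{j,k}(\mathsf B_\nu)_{jk}e_{\lambda_j}(s)e_{\lambda_k}(s')$ tends to $\mathcal D_\nu$ as $J\to\infty$. It obeys the bounds of Appendix B uniformly in $J$. Therefore the corresponding series $Z_\nu^J$ tends to $Z_\nu$.

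Expand its Pfaffians in minors and apply Eq. (24). This gives a sum over index sets $S$ of even size,

$$
Z_\nu^J(z)=\sum_Sz^{|S|/2}\operatorname{Pf}(\mathsf B_\nu)_S\operatorname{Pf}\mathsf G_S=\operatorname{Pf}\mathsf G\;\operatorname{Pf}(\mathsf G^{-T}+z\mathsf B_\nu).
$$

We may assume that $\mathsf G$ is invertible, since the identity we derive is polynomial in $\mathsf G$. Put

$$
\mathsf C=\frac12\sum_{j=1}^J(\mathbf f_{j-1}+\mathbf f_j)(\mathbf f_j-\mathbf f_{j-1})^T,\qquad
\mathsf R=\frac12(\mathbf f_J-\mathbf f_0)(\mathbf f_J+\mathbf f_0)^T.
$$

Telescoping shows that $\mathsf C=\mathsf B_0+\mathsf R$, and also $\mathsf B_1=\mathsf B_0+\mathsf R-\mathsf R^T$.

For an antisymmetric matrix $\mathsf A$ of even size and a matrix $\mathsf R$ of rank one, Cayley's identity states that

$$
\det(\mathsf A+\mathsf R)=\operatorname{Pf}\mathsf A\,\operatorname{Pf}(\mathsf A+\mathsf R-\mathsf R^T).
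$$

Indeed, both sides equal $\det\mathsf A\,(1+\operatorname{tr}\mathsf A^{-1}\mathsf R)$. With $\mathsf A=\mathsf G^{-T}+z\mathsf B_0$ and $z\mathsf R$ in place of $\mathsf R$, we obtain

$$
Z_0^JZ_1^J=\det(1+z\mathsf C\mathsf G^T)=\det\Bigl[\delta_{jk}+\frac z2(\mathbf f_{j-1}+\mathbf f_j)^T\mathsf G(\mathbf f_k-\mathbf f_{k-1})\Bigr]_{j,k=1}^J.
$$

The last matrix is a Riemann-sum approximation of $1+z\mathcal K$. Letting $J\to\infty$ proves Eq. (30).

**Step 2: the zeros are real and simple.** Appendix C shows that all minors $\det[\mathcal K(\lambda_i,\mu_j)]$ at increasing points are strictly positive. For a continuous kernel with this property, the Kellogg–Gantmacher theorem [19] states two things:

- The nonzero eigenvalues form an infinite sequence $p_1>p_2>\dots>0$, and each is algebraically simple.
- The $j$th eigenfunction changes sign exactly $j-1$ times.

Thus $Z_0Z_1=\prod_j(1+zp_j)$, and each point $-1/p_j$ is a zero of exactly one of the two factors.

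Both factors have nonnegative Taylor coefficients and equal $1$ at the origin. So $1\le Z_\nu(z)\le\prod_j(1+zp_j)=e^{o(z)}$ as $z\to+\infty$, and $|Z_\nu(z)|\le Z_\nu(|z|)$. By Hadamard's factorization theorem, $Z_\nu$ is the product of its own factors $1+zp_j$, with no exponential prefactor. Since $Z_\nu>0$ on $(-1,\infty)$, all $p_j\le1$.

**Step 3: the zeros alternate.** Fix $j$. The eigenvalue $p_j$ and the functions $Z_\nu$ depend continuously on $(g_1,\dots,g_M)\in(1,\infty)^M$. The two parameter sets on which $Z_0(-1/p_j)=0$ and $Z_1(-1/p_j)=0$ are closed and disjoint, and they cover this connected space. Hence one of them is the whole space.

To decide which, take identical channels. The $j$th eigenfunction is then even or odd in $t$, and it has $j-1$ sign changes. It is therefore even exactly when $j$ is odd. By Eq. (27), odd $j$ belong to $Z_0$ and even $j$ belong to $Z_1$. This is Eq. (29). ∎

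### D. Large number of channels

We return to identical channels. In Eq. (2), the integral multiplied by $c_M$ lies between $0$ and $1/2$. At fixed $T$ and $M\to\infty$, therefore,

$$
\langle N\rangle=-\sqrt{M/8\pi}\,\ln(1-T)+O(1).\tag{31}
$$

We can also locate these poles. Let $F$ be bounded and continuous. By Eq. (22),

$$
\int\rho_0(x)F(x/M)\,dx=\frac14\int_{-1}^1\bigl\langle|x_\lambda-x_\lambda'|\,F(x_\lambda/M)\bigr\rangle\,d\lambda+O(1).
$$

Here $\langle|\xi-\xi'|\rangle=4c_M$, the variable $|\xi-\xi'|/\sqrt M$ is bounded in $L^2$, and $\xi/M\to1/2$ in probability. It follows that

$$
\lim_{M\to\infty}\frac1{\sqrt M}\int\rho_0(x)F(x/M)\,dx=\frac1{\sqrt{8\pi}}\int_{T/4}^{T/[4(1-T)]}F(x)\,\frac{dx}x.\tag{32}
$$

The $1/\Gamma$ profile and the support proposed in Ref. [8] are thus correct, but the prefactor contains no $\sqrt T$.

This discrepancy is also present for large finite matrices. The second-order term of $\mathcal F$ is absolutely continuous on pairs of real points, so the real zeros of $\Xi$ are almost surely simple. A simple real zero persists under the locally uniform convergence of real analytic functions established in Appendix A. By Fatou's lemma, the lower limit as $n\to\infty$ of the mean number of real eigenvalues of the matrix (3) is at least the value (2). For large $M$ this exceeds Eq. (1) by the factor $T^{-1/2}$.

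Theorem 2 also controls the fluctuations. The sequence $p_j(1-p_j)$ is unimodal and bounded by $1/4$, so its alternating sum is at most $1/4$ in absolute value. For any barrier, therefore,

$$
\bigl|\operatorname{Var}N-2\operatorname{tr}(\mathcal K-\mathcal K^2)\bigr|\le\tfrac12 .
$$

For identical channels, $\operatorname{tr}\mathcal K=c_M\ell$ and $\operatorname{tr}\mathcal K^2=\int(\ell-|t|)_+\kappa^2dt$. Moreover $\int\kappa^2dt=c_M^2/c_{2M}$, while $\int|t|\kappa^2dt\le c_M\langle|\ln(\xi/\xi')|\rangle$ is bounded in $M$. Hence, uniformly in $M$ and $T$,

$$
\operatorname{Var}N=2c_M\ell\,(1-c_M/c_{2M})+O(1).\tag{33}
$$

The ratio $c_M/c_{2M}$ is less than $1$ and tends to $1/\sqrt2$. By Lindeberg's theorem, the standardized variable $N$ is asymptotically normal whenever $\sqrt M\,|\ln(1-T)|\to\infty$.

### E. Weak coupling limit

At fixed $M$ and $T\to0$, Eq. (2) gives

$$
\langle N\rangle-\nu\sim\begin{cases}2c_MT,&\nu=0,\\c_MMT^3/24,&\nu=1.\end{cases}\tag{34}
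$$

The powers have a simple interpretation. Two levels $\pm\varepsilon$ collapse onto the axis when $\varepsilon$ is of order $T$ or less. The level density at small $\varepsilon$ is constant in the trivial grain and proportional to $\varepsilon^2$ in the topological one.

## VI. Summary and discussion

We have found the law of the low-energy scattering poles of an ergodic superconducting grain without time-reversal symmetry. The results hold in the limit of many levels, under (H1) and (H2), for transparencies $0<T_c<1$. By Eq. (4), the resonance process for ideal channels is the limit in law as $T_c\to1$.

| Quantity | Class | Any barrier | Identical channels |
|---|---|---|---|
| All correlation functions | C, D | Theorem 1 | |
| Density at nonzero energy | C, D | Eqs. (19), (20) | |
| Widths of zero-energy poles | D | Eq. (22) | Eq. (32) |
| Mean number of zero-energy poles | D | Eq. (26) | Eqs. (2), (31), (34) |
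| Distribution of this number | D | Theorem 2 | Eqs. (27), (33) |

The trivial and topological grains are governed by alternate eigenvalues of the same operator. In particular, the probability that a trivial grain has Majorana-like poles is exactly $1-\prod_{j\ge1}(1-p_{2j-1})$.

Two restrictions are essential to the method. First, the character averages of Sec. III rely on the absence of time-reversal symmetry, so classes DIII and CI are not covered. Second, the grain must be ergodic. The Moldauer–Simonius relation is derived in Ref. [5] for any geometry, but we make no such claim for Eq. (2). How diffusion and localization change the number of zero-energy poles is not addressed here.

## Appendix A: Convergence to the resonance process

We prove Proposition 1 through the convergence of the reaction matrix, in the spirit of Ref. [20]. Let $W$ consist of the first $M$ columns of the unit matrix. The characteristic polynomial of the matrix (3) is

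$$
\det(s-X)\det[1-\gamma K_n(s)],\qquad K_n(s)=nW^\dagger k_n(s-X)W,\qquad k_n(z)=1/z.
$$

In the Haar case, put $\zeta=e^{-2s/n}$. On bounded sets this agrees asymptotically with $\zeta=1-2s/n$. We have $\gamma_c=(1-r_c)/(1+r_c)$ and

$$
(\zeta-U)^{-1}U=-\tfrac12-\tfrac12\coth\frac{s-X}n.
$$

The characteristic polynomial is therefore a constant times $\det(\zeta-U)\det[1-\gamma K_n(s)]$, now with $k_n(z)=n^{-1}\coth(z/n)$.

In both cases $k_n(z)\to1/z$. For $|s|\le2R$, any level $\varepsilon>4R$, and large $n$,

$$
|k_n(s\pm i\varepsilon)|\le C/\varepsilon,\qquad|k_n(s-i\varepsilon)+k_n(s+i\varepsilon)|\le CR/\varepsilon^2.\tag{A1}
$$

By (H1), the eigenvectors of $X$ can be built from a Haar matrix independent of the levels. Thus $K_n$ has the form (4), with $k_n$ in place of $1/z$. The vector $\psi_j$ is replaced by $\sqrt n$ times the first $M$ components of the $j$th eigenvector.

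Any fixed number of these vectors converge to independent Gaussians. Moreover $\langle\psi_j\psi_j^\dagger\rangle=1$, and the fourth moments differ from the Gaussian ones by $O(1/n)$ [21]. Hence, for any coefficients $\beta_j$,

$$
\Bigl\langle\Bigl\|\sum_j\beta_j(\psi_j\psi_j^\dagger-1)\Bigr\|^2\Bigr\rangle\le C\sum_j|\beta_j|^2+\frac Cn\Bigl(\sum_j|\beta_j|\Bigr)^2\le C'\sum_j|\beta_j|^2,
$$

and the same holds for $\tilde\psi_j$.

Let $S_J=\sum_{j>J}\varepsilon_j^{-2}$, and condition on the levels. If $\varepsilon_{J+1}>4R$, the bounds (A1) show that the part of $K_n(s)$ with $j>J$ has mean $O(RS_J)$ and variance $O(S_J)$ on $|s|\le2R$. Cauchy's formula gives the corresponding bound for its supremum on $|s|\le R$.

By (H2), $\varepsilon_{J+1}\to\infty$ and $S_J\to0$ in probability as $J\to\infty$, uniformly in $n$. The same estimates apply to the series (4). So this series converges, and $K_n$ converges to it in law, jointly with the levels.

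On the event $\varepsilon_{J+1}>4R$, the poles in $|s|<R$ are the zeros of the analytic function

$$
s^\nu\prod_{j\le J}(s^2+\varepsilon_j^2)\det[1-\gamma K_n(s)],
$$

which is real on the real axis. These functions converge in law, locally uniformly. At the points $0$ and $\pm i\varepsilon_j$ this follows from the maximum principle. The limit does not vanish for negative $s$, where the Hermitian part of $K$ is nonpositive.

Hurwitz's theorem now gives the convergence of the zeros. The argument is unchanged if $\gamma$ is random and converges in probability. ∎

## Appendix B: Limit of the Pfaffian series

First let $\varphi$ be continuous, with values in $[0,1]$, and equal to $1$ for $|s|\ge R$. The left side of Lemma 1 converges by Proposition 1. On the right side, only pairs with a point in the disk $|s|<R$ contribute.

**The measures.** In class D, the ensemble of size $2$ has $U$ equal to a rotation by a uniform angle $\theta$. Put $\theta=2h/n$ and $v_c=2\mathbf u_c/\sqrt n$. Then $n(1-Y)/2$ tends to the matrix that defines $\omega$. After $h$ and $-h$ are identified, the angle has the measure $b_ndh$.

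The density of $\mathbf u_c$ is proportional to $(1-4|\mathbf u|^2/n)^{a_c/2-1}$. It is dominated by a fixed Gaussian for large $n$, and it tends to the Gaussian with $g_c-1$ in place of $g_c$. This change of $g_c$ multiplies $\omega$ by $P(-1)e^{s+s'}=e_{-1}(s)e_{-1}(s')$, which is Eq. (17). The same calculation in size $1$ gives the limit of $w_n$.

Put $y=\sum_c|\mathbf u_c|^2$. The matrix $U$ is normal and $\|Y-U\|\le4y/n$. So every eigenvalue of $Y$ lies within $4y/n$ of $e^{\pm i\theta}$. For a contributing pair,

$$
|h|+|s|+|s'|\le C(R+y).
$$

By dominated convergence, the limits (17) hold against continuous test functions of polynomial growth supported on such pairs.

In class C, the matrix of size $2$ is a unit quaternion times the scalar $\prod_c(1-|v_c|^2)^{1/2}$. Its angle has the measure $(2/\pi)\sin^2\theta\,d\theta$, which is bounded by $b_nh^2dh$ and is asymptotic to it. Put $y=(n/2)\sum_c|v_c|^2$. Each pair of channels contributes to $y$ a variable that tends to a gamma variable with shape $2$ and rate $g_c-1$. The rest of the argument is the same.

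**The integrands.** A contributing pair is either complex conjugate, or real with both points in $[0,n/2]$. The latter holds because $\det Y>0$ and $\|Y\|\le1$. Also $s_0\in[0,n/2]$.

Within distance $1$ of the convex hull of this segment and the disk, $|\zeta|\le1+C/n$. Hence $|\zeta|^l/\tau_l\le C$ there for $l\le n$. The left sides of Eq. (16) are then bounded by $C(1+|s|)(1+|s'|)$ and by $C$, respectively.

Hadamard's inequality bounds the Pfaffian of order $k$ in Eq. (8) by $C^{k+1}k^{k/2}\prod(1+|s|)$, the product being over all its points. The Pfaffian vanishes when $s_a=s_a'$. Its quotient by $\prod_a(s_a-s_a')$ is therefore an average of a mixed derivative along the segments $[s_a,s_a']$. By Cauchy's estimate, the quotient is at most

$$
C^{k+1}k^{k/2}(1+|s_0|)^\nu\prod_a(1+|s_a|+|s_a'|)^2.
$$

Thus every term of the series converges, and the $k$th term is at most $C^{k+1}k^{k/2}/k!$, uniformly in $n$. This proves Theorem 1 for continuous $\varphi$ with $\varphi-1$ of compact support.

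**General test functions.** The right sides of Eq. (16) obey the same bounds in the whole half-plane $\operatorname{Re}s\ge-1$. All points in the support of $\omega$ have $\operatorname{Re}s\ge0$, and pairs in the strip $|\operatorname{Im}s|\le R$ have $h\le R+y$. So the bound on the $k$th term holds for every bounded $\varphi$ equal to $1$ outside the strip. It is locally uniform in $(g_c)\in(1,\infty)^M$, which also gives the continuity of $Z_\nu$ used in Sec. V.

For $\varphi-1$ supported in a fixed disk, both sides of the identity are continuous under bounded pointwise limits. This extends it to Borel functions. Monotone exhaustion of the strip by disks completes the proof. ∎

## Appendix C: Total positivity of the kernel

Let $F(\mu,x)=\operatorname{Prob}(x_\mu<x)$, so that

$$
\mathcal K(\lambda,\mu)=\int_0^\infty w(x)e_\lambda(x)\,\partial_\mu F(\mu,x)\,dx.\tag{C1}
$$

We list the points $\lambda_i$ and $\mu_i$ in increasing order and the points $x_j$ in decreasing order. We use two classical facts [19]:

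- With these orderings, $\det[e^{-\lambda_ix_j}]>0$.
- If all minors of a matrix formed from consecutive rows and consecutive columns are positive, then all its minors are positive (Fekete's criterion).

Take $\mu_0<\dots<\mu_k$ and $x_1>\dots>x_k>0$. The points $x_j$ cut the half-line into intervals $I_0,\dots,I_k$, listed from right to left. Since $w>0$, the first fact gives

$$
\det[\operatorname{Prob}(x_{\mu_i}\in I_j)]_{i,j=0}^k>0.
$$

Add to each column all later columns. Column $0$ becomes a column of ones, and column $j$ becomes $F(\mu_i,x_j)$. Subtracting consecutive rows, we find

$$
\det[F(\mu_i,x_j)-F(\mu_{i-1},x_j)]_{i,j=1}^k>0.
$$

For any finite grids of $\mu$ and $x$, the matrix of these increments thus has positive consecutive minors. By Fekete's criterion all its minors are positive. Choose disjoint small increments and let them shrink. This gives $\det[\partial_\mu F(\mu_i,x_j)]\ge0$.

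This determinant is not identically zero in the $x_j$. Indeed, the $x$-derivative of $\partial_\mu F$ is

$$
w(x)e_\mu(x)\Bigl[\frac{P'(\mu)}{2P(\mu)}-x\Bigr],
$$

and these functions are linearly independent for distinct $\mu$.

The Cauchy–Binet formula applied to Eq. (C1) now yields

$$
\det[\mathcal K(\lambda_i,\mu_j)]=\int_{x_1>\dots>x_k}\det[w(x_l)e_{\lambda_i}(x_l)]\;\det[\partial_\mu F(\mu_j,x_l)]\;dx_1\cdots dx_k>0.\qquad∎
$$
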